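# Merging Rules of a Fixed Number of Threshold Neurons into Polynomial-Size Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local rule extraction describes a neural network by one partial rule per training sample. In the LORE method of Chorowski and Zurada, merging these rules can take exponentially many nodes. This article determines how far the merging step can be improved when the result is to be a decision tree that agrees with every rule on its whole domain.

Let there be $a$ rules for one class and $b$ for the other, and let the first hidden layer have $k$ neurons. If the rules are certified by interval bounds, as in LORE, then $(1+ab/k)^k$ leaves suffice for any activations. Our main result concerns arbitrary valid rules, whose validity is coNP-hard even to check. If the $k$ neurons are threshold units and the features are binary, then $O((ab)^{k+\varepsilon})$ leaves suffice for every fixed $k$ and $\varepsilon>0$. For features with a bounded number of values we obtain the exponent $k^2+\varepsilon$. No bound depends on the weights or on the number of features.

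An example with $a=k$ needs $(ab/k^2)^k$ leaves, so the exponent $k$ is optimal. For a single neuron $ab+1$ leaves suffice, which is optimal up to a polylogarithmic factor even when $a=b$.

**Index Terms**—Rule extraction, partial rules, decision trees, threshold neurons, plank theorem, lower bounds.

## I. INTRODUCTION

A trained neural network is hard to read as a whole, but one of its decisions can often be explained by a conjunction of feature values that forces the answer. Such conjunctions are known as local rules, prime implicant explanations or abductive explanations [1]–[3]. A user who has collected many of them would like to have a single readable classifier that respects them all.

Chorowski and Zurada [1] build such a classifier with their method LORE. It derives a rule from each training sample by bounding the excitations of the neurons. It then merges the rules into an ordered decision diagram and assigns classes to the inputs that remain uncovered. Their Appendix B notes that the merge is exponential in the worst case. They suggest presenting the final result as a decision tree, while observing that trees lack the merging guarantees of diagrams. This raises the question studied here: *how large must a decision tree be if it has to agree with a given list of rules of a network?*

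One approach is to *compile* the whole network. Known compilations of a neuron are pseudo-polynomial in its weights [4], and some single neurons with $n$ inputs need ordered diagrams of size $2^{\Omega(\sqrt n)}$ [5]. Another is to *fit* a tree to labeled points, as in TREPAN [6], for which size guarantees exist under separation assumptions on the data [7]. Such a tree need not respect a rule away from those points.

The closest results concern *complete* rule lists, which cover every input. Ehrenfeucht and Haussler [8] showed that a complete list of $m$ rules on $n$ binary features yields a tree of size $\exp(O(\log n\log^2 m))$. Jukna et al. [9] showed that size $\exp(\Omega(\log^2 m))$ can be necessary. For a single threshold function, polynomial relations between complete lists of the two classes follow from the theory of regular functions [10]. Rules taken from a training set are generally incomplete, and incomplete lists can require exponentially large trees (Section III-A). We are not aware of an earlier polynomial bound on tree size for incomplete lists, even for one neuron.

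We show that the number of neurons in the first hidden layer governs the answer. Table I lists the results, and Section II defines the terms. For a fixed number of halfspaces, the bounds also improve the quasi-polynomial bound of [8] to a polynomial one.

**TABLE I.** Worst-case number of leaves for $a$ and $b$ rules of the two classes. Hidden constants depend only on $k$, $q$ and $\varepsilon$.

| Network | Rules | Sufficient | Necessary |
|---|---|---|---|
| Single neuron | valid | $ab+1$ | $\Omega(ab/\log^3 ab)$, with $a=b$ |
| $k$ first-layer neurons, any activations | interval | $(1+ab/k)^k$ | $(ab/k^2)^k$, with $a=k$ |
| $k$ halfspaces, binary features | valid | $O((ab)^{k+\varepsilon})$ | $(ab/k^2)^k$, with $a=k$ |
| $k$ halfspaces, at most $q$ values per feature | valid | $O((ab)^{k^2+\varepsilon})$ | $(ab/k^2)^k$, with $a=k$ |

The main proof rests on a geometric observation. Two valid rules of opposite classes give a covering of the vertices of a cube by $k$ slabs. Ball's plank theorem [11] then shows that the features on which the rules conflict carry substantial weight. Plank arguments were combined with decompositions of weight vectors by Yehuda and Yehudayoff [12] in work on slicing the cube; see [13] for recent progress. Appendix A follows that general plan, using the critical-index idea of Servedio [14] and the rounding idea of Beck and Fiala [15]. The reduction from rule merging to such coverings, and the potential function that turns the plank inequality into the exponent $k$, are the contributions of this article.

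## II. DETAILED DESCRIPTION OF THE CONSTRUCTION

The construction is outlined in Fig. 1. It keeps a list of pairs of rules with opposite classes and splits the input space until no region meets both members of a pair. The difficulty lies in choosing tests that do not copy too many pairs into both branches.

```
fun grow(Region, Pairs)
  Pairs ← members of Pairs whose two rules both meet Region
  if Pairs is empty then
    return a leaf
  end if
  t ← test chosen as in Lemma 2 or Lemma 3
  return node(t, grow(Region ∩ {t = 0}, Pairs),
                 grow(Region ∩ {t = 1}, Pairs))
```

Fig. 1. Growing a tree from pairs of rules.

The input space is $\mathbb I=F_1\times\dots\times F_n$, where each feature has a finite set $F_i$ of at least two values. The classes are $\mathcal T$ and $\mathcal F$. With the 1-of-$N$ encoding, neuron $h$ of the first hidden layer has the excitation

$$z_h(X)=\sum_{i=1}^n w_{h,i}(X_i)-\theta_h,\qquad h=1,\dots,k,$$

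with arbitrary real weights. The network computes

$$f(X)=G\big(z_1(X),\dots,z_k(X)\big),\qquad G:\mathbb R^k\to\{\mathcal T,\mathcal F\}.$$

The map $G$ includes the activations and all later layers. We call $f$ a *function of $k$ halfspaces* if $G$ depends only on which of the inequalities $z_h\ge0$ hold. This is the case when the first hidden layer consists of threshold units.

### A. Rules, trees and pairs

**Definition 1.** A *rule* consists of a class and a domain. The domain is obtained by fixing some features to single values and leaving the others free. We denote a rule by its domain $A$, and put $I_h(A)=[\min_A z_h,\max_A z_h]$. The rule is *valid* if $f$ equals its class throughout $A$. It is an *interval rule* if $G$ equals its class throughout $I_1(A)\times\dots\times I_k(A)$.

Every interval rule is valid. The minimum and maximum excitation test of LORE certifies interval rules, because it bounds the output using only the intervals $I_h(A)$. The last step of its rule derivation drops one more feature by trying all its values. This gives a union of interval rules, which we count separately.

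**Definition 2.** A *decision tree* is a binary tree whose leaves carry classes and whose inner nodes test whether the value of one feature lies in a given set. The *region* of a node is the set of inputs reaching it. The tree *agrees* with a rule if it returns the rule's class on the whole domain of the rule.

For binary features this is the usual notion of a decision tree. Different paths may test the features in different orders. As in the generalization step of LORE, the tree may differ from the network on inputs that no rule covers.

Throughout, we are given $a\ge1$ rules of class $\mathcal T$ and $b\ge1$ rules of class $\mathcal F$.

**Definition 3.** A *pair* $\pi=(A,B)$ consists of a $\mathcal T$-rule and an $\mathcal F$-rule. It is *alive* at a node if the node's region meets both $A$ and $B$. A tree *resolves* the pair if the pair is alive at no leaf. A test *separates* $\pi$ if it is constant on $A$ and constant on $B$, with different values. It is *open* for $\pi$ if it is constant on neither.

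If a tree resolves all $ab$ pairs, its leaves can be labeled so that it agrees with all rules. Moreover, when a node is split:

- a pair separated by the test is alive in neither child;
- a pair can be alive in both children only if the test is open for it.

Each neuron supplies a weighted family of tests. Let $\tau_0<\dots<\tau_l$ be the distinct values of $w_{h,i}$. For $1\le j\le l$, we call "$w_{h,i}(X_i)\ge\tau_j$" an *$h$-test* and give it the weight $\tau_j-\tau_{j-1}$.

Let $s_h(\pi)$ be the total weight of the $h$-tests that separate $\pi$, and $o_h(\pi)$ the total weight of those open for $\pi$. Write $S$ for the features fixed by both rules, with values $A_i$ and $B_i$, and $O$ for the features free in both. Then

$$s_h(\pi)=\sum_{i\in S}\big|w_{h,i}(A_i)-w_{h,i}(B_i)\big|,\qquad o_h(\pi)=\sum_{i\in O}\Delta_{h,i},\tag{1}$$

where $\Delta_{h,i}=\max w_{h,i}-\min w_{h,i}$.

For an assignment $u$ to $O$, define inputs $X(u)\in A$ and $Y(u)\in B$ as follows. Both equal $u$ on $O$. On $S$, each takes the values of its own rule. On a feature fixed by exactly one rule, both take that fixed value. For any two assignments $u,u'$ we then have

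$$z_h(X(u))-z_h(Y(u'))=\xi_h+\sum_{i\in O}\big(w_{h,i}(u_i)-w_{h,i}(u'_i)\big),\qquad |\xi_h|\le s_h(\pi),\tag{2}$$

where $\xi_h$ does not depend on $u$ or $u'$.

### B. Merging interval rules

We begin with one neuron, where the counting argument appears in its simplest form.

*1) A single neuron:* Disjoint excitation intervals make the separating tests outweigh the open ones.

**Lemma 1.** *If $I_h(A)$ and $I_h(B)$ are disjoint, then $s_h(A,B)>o_h(A,B)$.*

*Proof:* By symmetry, assume that $I_h(A)$ lies above $I_h(B)$. In (2), let $u$ take a value of minimum weight and $u'$ a value of maximum weight on every feature of $O$. The left side is positive, and the right side is at most $s_h-o_h$. ∎

**Lemma 2.** *If $N$ pairs satisfy $s_h>o_h$ for the same neuron $h$, then a tree with at most $N+1$ leaves resolves them.*

*Proof:* We show by induction that a node with $N$ alive pairs can be expanded into a suitable subtree with at most $N+1$ leaves. For $N=0$ the node is a leaf.

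Otherwise, for an $h$-test $t$ of weight $\omega_t$, let $c_t$ count the alive pairs it separates and let $d_t$ count those for which it is open. Summing over the alive pairs gives

$$\sum_t\omega_t(c_t-d_t)=\sum_\pi\big(s_h(\pi)-o_h(\pi)\big)>0.$$

Hence some test has $c_t\ge d_t+1$. Split on this test. The numbers of pairs alive in the two children satisfy $N_0+N_1\le N-c_t+d_t\le N-1$. By induction, at most $(N_0+1)+(N_1+1)\le N+1$ leaves are needed. ∎

**Theorem 1.** *For a single neuron, that is, $f(X)=\mathcal T$ exactly when $z_1(X)\ge0$, any $a+b$ valid rules agree with a decision tree having at most $ab+1$ leaves.*

*Proof:* In every pair, $I_1(A)\subseteq[0,\infty)$ and $I_1(B)\subseteq(-\infty,0)$. Apply Lemmas 1 and 2. ∎

*2) Multilayer network:* For interval rules the neurons can be treated one after another.

**Theorem 2.** *For any network with $k$ neurons in its first hidden layer, any $a+b$ interval rules agree with a decision tree having at most $(1+ab/k)^k$ leaves.*

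*Proof:* For each pair, the boxes $\prod_h I_h(A)$ and $\prod_h I_h(B)$ are disjoint, because $G$ takes different values on them. Assign the pair to a neuron whose two intervals are disjoint, and let $N_h$ pairs be assigned to neuron $h$.

Lemmas 1 and 2 give a tree with at most $N_h+1$ leaves for the pairs of each neuron. Attach a copy of the second tree to every leaf of the first, and continue in this way. The result resolves all pairs and has at most $\prod_h(1+N_h)$ leaves. Since $\sum_hN_h=ab$, the bound follows from the inequality of arithmetic and geometric means. ∎

### C. Merging arbitrary valid rules

A valid rule need not be an interval rule. Every neuron may change its state inside the rule's domain while the output stays constant. All $k$ intervals of a pair may then overlap, so the previous proof fails. We will instead divide each pair among the neurons in fractional shares.

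*1) Sharing a pair among neurons:* Treating the neurons consecutively with shares as small as $1/k$ would be too costly. The next lemma interleaves them.

**Lemma 3.** *Let $\kappa\ge1$ and $\beta>0$. Suppose that each of $N$ pairs has shares $r_1(\pi),\dots,r_k(\pi)\ge0$ with sum 1, and that whenever $r_h(\pi)>0$,*

$$s_h(\pi)>0\qquad\text{and}\qquad r_h(\pi)\,o_h(\pi)\le\kappa\,s_h(\pi).\tag{3}$$

*Then the pairs are resolved by a tree with at most $\big(1+N/(\beta k)\big)^{(\kappa+\beta)k}$ leaves.*

*Proof:* Put $\gamma=\kappa+\beta$. For a node $v$, define

$$\mu_h(v)=\beta+\sum_{\pi\text{ alive at }v}r_h(\pi),\qquad \Phi(v)=\prod_{h=1}^k\left(\frac{\mu_h(v)}{\beta}\right)^{\gamma}\ge1.$$

We will split every node having an alive pair so that at least one alive pair is separated, and so that the children satisfy

$$\Phi(v_0)+\Phi(v_1)\le\Phi(v).\tag{4}$$

The tree is then finite and has at most $\Phi(\text{root})$ leaves. At the root $\sum_h\mu_h=\beta k+N$, so the inequality of means gives the stated bound.

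To choose the test, let $g$ be a neuron maximizing $\mu_g(v)$, and write $\mu=\mu_g(v)$. Some alive pair has $r_g>0$. For a $g$-test $t$ of weight $\omega_t$, let $c_t$ be the number of alive pairs that it separates. Let $d_t$ be the sum of $r_g(\pi)$ over the alive pairs for which it is open. By (3),

$$\sum_t\omega_td_t=\sum_\pi r_g(\pi)o_g(\pi)\le\kappa\sum_\pi s_g(\pi)=\kappa\sum_t\omega_tc_t,$$

and the right side is positive. Therefore some test has $c_t\ge1$ and $d_t\le\kappa c_t$. Split on it, and write $c=c_t$ and $d=d_t$.

Let $e_h$ be the sum of $r_h$ over the separated pairs, so that $\sum_he_h=c$. These pairs are alive in neither child. Since $\mu_h(v)\le\mu$, for $j=0,1$ and every $h$ we have

$$\frac{\mu_h(v_j)}{\mu_h(v)}\le1-\frac{e_h}{\mu_h(v)}\le\exp\left(-\frac{e_h}{\mu}\right).\tag{5}$$

Only pairs for which the test is open can be alive in both children. Hence

$$\frac{\mu_g(v_0)+\mu_g(v_1)}{\mu}\le1+\frac{\beta+d-e_g}{\mu}\le\exp\left(\frac{\beta+d-e_g}{\mu}\right).\tag{6}$$

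In $\Phi(v_j)/\Phi(v)$, keep one factor $\mu_g(v_j)/\mu$ and bound the rest by (5). This is allowed because $\gamma\ge1$, and it gives

$$\frac{\Phi(v_j)}{\Phi(v)}\le\frac{\mu_g(v_j)}{\mu}\exp\left(-\frac{\gamma c-e_g}{\mu}\right).$$

Adding the two children and using (6), we obtain

$$\frac{\Phi(v_0)+\Phi(v_1)}{\Phi(v)}\le\exp\left(\frac{\beta+d-\gamma c}{\mu}\right)\le1,$$

since $\beta+d\le\beta c+\kappa c=\gamma c$. This proves (4). ∎

*2) Binary features:* The shares come from the following lemma, which is proved in Appendix A. For $0<\eta<1$, put

$$\lambda=\frac{\eta}{k^2},\qquad L=k^2+1+\left\lceil\frac{\ln(2/\lambda)}{\lambda}\right\rceil,\qquad K=kL.\tag{7}$$

**Lemma 4.** *Let $O$ be a finite set. Suppose that $\{-1,1\}^O$ is covered by at most $k$ slabs*

$$\{u:|\langle\alpha_h,u\rangle-p_h|\le\delta_h\},\qquad\delta_h>0.$$

*Then there is a set $R\subseteq O$ with $|R|\le K$ such that the numbers $\nu_h=\sum_{i\in O\setminus R}|\alpha_{h,i}|$ satisfy*

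$$\sum_h\min(1,\delta_h/\nu_h)\ge1-\eta.$$

*A term with $\nu_h=0$ is read as 1.*

**Theorem 3.** *Let $f$ be a function of $k$ halfspaces on binary features, and let $0<\varepsilon\le1$. Any $a+b$ valid rules of $f$ agree with a decision tree having at most $C\,(ab)^{k+\varepsilon}$ leaves, where*

$$C=2^{O(k^5\varepsilon^{-1}\log(2k/\varepsilon))}.$$

*Proof:* Set $\beta=\varepsilon/(2k)$ and $\eta=\beta/(1+\beta)$. Fix a pair $\pi=(A,B)$, and name the two values of each feature $-1$ and $1$. For $u\in\{-1,1\}^O$, the mean of the excitations at $X(u)$ and $Y(u)$ is an affine function of $u$:

$$\frac{z_h(X(u))+z_h(Y(u))}2=\langle\alpha_h,u\rangle-p_h,\qquad\alpha_{h,i}=\frac{w_{h,i}(1)-w_{h,i}(-1)}2.$$

The rules are valid, so $f(X(u))\ne f(Y(u))$. Hence, for some $h$, one of the two excitations is nonnegative and the other is negative. By (2) they differ by at most $s_h(\pi)$. It follows that $s_h(\pi)>0$ and

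$$|\langle\alpha_h,u\rangle-p_h|\le\delta_h,\qquad\text{where }\delta_h=s_h(\pi)/2.$$

Thus the slabs of the neurons with $\delta_h>0$ cover $\{-1,1\}^O$.

Take $R$ and $\nu_h$ from Lemma 4. For neurons with $\delta_h>0$, let $r_h$ be the numbers $\min(1,\delta_h/\nu_h)$, rescaled to have sum 1. Give the other neurons the share 0. Whenever $r_h>0$, we have

$$r_h\nu_h\le\frac{\delta_h}{1-\eta}=(1+\beta)\,\delta_h.\tag{8}$$

Replace $\pi$ by the $2^{|R|}$ *subpairs* obtained by fixing the features of $R$ to the same values in both rules. By (1), each subpair has $s_h=2\delta_h$ and $o_h=2\nu_h$. By (8), it satisfies (3) with the shares $r_h$ and $\kappa=1+\beta$.

A tree that resolves all these subpairs also resolves $\pi$. Indeed, suppose that a leaf region meets both $A$ and $B$. The region is a product set, and both rules leave $R$ free. Choosing values for $R$ that the region allows therefore gives a subpair alive at that leaf.

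Doing this for all pairs produces $N\le2^Kab$ subpairs. Since $(\kappa+\beta)k=k+\varepsilon$, Lemma 3 gives a tree with at most

$$\left(1+\frac{2^{K+1}ab}{\varepsilon}\right)^{k+\varepsilon}$$

leaves. Finally, (7) gives $K=O(k^4\varepsilon^{-1}\log(2k/\varepsilon))$. ∎

*3) Categorical features:* We reduce to a cube by keeping two values of each feature. Different neurons may prefer different values, which costs a factor $k$ in the exponent.

**Theorem 4.** *Let $f$ be a function of $k$ halfspaces on features with at most $q$ values each, and let $0<\varepsilon\le1$. Any $a+b$ valid rules of $f$ agree with a decision tree having at most $C'(ab)^{k^2+\varepsilon}$ leaves, where $C'$ depends only on $k$, $q$ and $\varepsilon$.*

*Proof:* Set $\beta=\varepsilon/(k^2+k)$ and $\eta=\beta/(1+\beta)$, and fix a pair. The neurons take turns, in cyclic order, picking features of $O$ until none remain. On its turn, neuron $h$ picks an unpicked feature with the largest $\Delta_{h,i}$. It keeps two distinct values of that feature at which $w_{h,i}$ is minimal and maximal.

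The kept values form a cube $\{-1,1\}^O$. The covering argument of Theorem 3 applies to this cube. It gives $R$, $\nu_h$ and shares satisfying (8).

Let $D_{h,1}\ge D_{h,2}\ge\cdots$ be the numbers $\Delta_{h,i}$, $i\in O$, in sorted order and padded with zeros. Fewer than $jk$ features are taken before the $j$-th turn of neuron $h$. Its $j$-th pick therefore has $\Delta_{h,i}\ge D_{h,jk}$, and if no feature remains then $D_{h,jk}=0$. Its picks have nonincreasing $\Delta_{h,i}$, each satisfies $2|\alpha_{h,i}|=\Delta_{h,i}$, and at most $K$ of them belong to $R$. Hence

$$2\nu_h\ge\sum_{j>K}D_{h,jk}\ge\frac1k\sum_{l\ge(K+1)k}D_{h,l}.\tag{9}$$

Form $R'$ by taking, for each $h$, the $(K+1)k$ features of $O$ with the largest $\Delta_{h,i}$, or all of $O$ if it has fewer. Create subpairs by fixing $R'$ in all possible ways, now using all values of the features. There are at most $q^{(K+1)k^2}$ subpairs, and resolving them resolves the pair as before.

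By (1) and (9), each subpair has $s_h=2\delta_h$ and $o_h\le2k\nu_h$. So (8) gives (3) with $\kappa=k(1+\beta)$. Apply Lemma 3 and note that $(\kappa+\beta)k=k^2+\varepsilon$. ∎

*4) Consequences:* For complete rule lists, the tree computes the function exactly.

**Corollary 1.** *If a function of $k$ halfspaces on binary features has a DNF with $a$ terms and a CNF with $b$ clauses, then it has a decision tree with at most $C(ab)^{k+\varepsilon}$ leaves, with $\varepsilon$ and $C$ as in Theorem 3.*

*Proof:* The terms and the negated clauses are valid rules that together cover $\mathbb I$. ∎

In particular, the superpolynomial gap of [9] cannot occur for functions of a bounded number of halfspaces.

**Corollary 2.** *Fix $H$ and $q$. Consider a feedforward network with $H$ hidden ReLU or threshold units, one threshold output, and features with at most $q$ values. Any $m$ valid rules of the network agree with a decision tree of size polynomial in $m$.*

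*Proof:* Order the $H+1$ units topologically. Once the active or inactive states of the first $j-1$ units are specified, the excitation of unit $j$ is affine in the encoded input. Thus $\sum_{j=1}^{H+1}2^{j-1}<2^{H+1}$ halfspaces determine the output, and Theorem 4 applies. ∎

## III. LOWER BOUND RESULTS

Two examples limit further improvement. Both use binary features with values 0 and 1, neurons with weights 0 and 1, and interval rules. The arguments are of the standard kind for decision trees, and the first example is the familiar tribes function.

### A. The exponent

**Theorem 5.** *For all $k,M\ge1$ there is a network with one hidden layer of $k$ threshold neurons, together with $a=k$ and $b=M$ interval rules, such that every tree agreeing with the rules has at least*

$$\binom{M+k}{k}\ge\left(\frac{ab}{k^2}\right)^k$$

*leaves.*

*Proof:* Arrange the features in $M$ rows and $k$ columns. Let $z_h=\sum_jX_{j,h}-M+\frac12$, so that neuron $h$ fires when column $h$ is all ones. The output is $\mathcal T$ when some neuron fires.

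For each column, take the $\mathcal T$-rule fixing that column to ones. For each row, take the $\mathcal F$-rule fixing that row to zeros. These are interval rules: the first kind forces one excitation to be positive, and the second forces all of them to be negative.

Let $\Lambda(k,M)$ be the least number of leaves for this system, and put $\Lambda(0,M)=\Lambda(k,0)=1$. For $k,M\ge1$, the root of a smallest tree tests some $X_{j,h}$.

- In the subtree for the answer 0, substitute zeros throughout column $h$. The result agrees with the system having $k-1$ columns and $M$ rows.
- In the subtree for the answer 1, substitute ones throughout row $j$. The result agrees with the system having $k$ columns and $M-1$ rows.

Substitution does not add leaves. Hence $\Lambda(k,M)\ge\Lambda(k-1,M)+\Lambda(k,M-1)$, and Pascal's identity gives $\Lambda(k,M)\ge\binom{M+k}k\ge(M/k)^k$. ∎

LORE itself produces these rules, under any feature ordering. The sample with ones exactly in one column gives that column's rule. The sample with zeros exactly in one row gives that row's rule. In each case, no feature of the rule can be freed, and all the other features can.

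Letting $M$ grow shows that the exponent $k$ of $ab$ in Theorems 2 and 3 cannot be lowered. Taking $M=k$ gives $2k$ rules that need $\binom{2k}k$ leaves, so no polynomial bound holds when the number of neurons is unrestricted.

### B. Balanced rule lists for one neuron

In the previous example one class has few rules. The next shows that both factors in Theorem 1 are needed.

**Theorem 6.** *There are arbitrarily large $m$ for which a majority neuron has lists of $a=b=m$ valid rules such that every agreeing tree has $\Omega(m^2/\log^3m)$ leaves.*

*Proof:* For $\ell\ge1$, take the majority of $n=4\ell^2+1$ features and put $m=\lceil2^{\ell+1}\ell\ln n\rceil$. Choose sets $P_1,\dots,P_m$ of $2\ell^2+1$ features independently and uniformly. One such set misses a given set of $\ell$ features with probability

$$\prod_{j=0}^{\ell-1}\frac{2\ell^2-j}{4\ell^2+1-j}\ge2^{-\ell}\left(1-\frac1{3\ell}\right)^\ell\ge2^{-\ell-1}.$$

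Since $n^\ell(1-2^{-\ell-1})^m<1$, the sets can be chosen so that every set of at most $\ell$ features is missed by one of them.

For each $P_j$, take the $\mathcal T$-rule fixing it to ones and the $\mathcal F$-rule fixing it to zeros. Consider an agreeing tree, with trivial and repeated tests removed. Suppose that the path to a node has at most $\ell$ answers 0 and at most $\ell$ answers 1. Some $P_j$ misses the features answered 0, and some $P_{j'}$ misses those answered 1. The region of the node therefore meets rules of both classes, so the node is not a leaf.

Consequently, every sequence of $\ell$ zeros and $\ell$ ones leads to its own node at depth $2\ell$. The tree has at least $\binom{2\ell}\ell\ge4^\ell/(2\sqrt\ell)$ leaves, which is $\Omega(m^2/\log^3m)$. ∎

## IV. CONCLUSIONS

If a network has a fixed number $k$ of neurons in its first hidden layer, the rules certified by LORE can always be presented as one decision tree of polynomial size. For threshold neurons and features with a bounded number of values, the same holds for all valid rules, however they were found. The optimal exponent of $ab$ is $k$ for interval rules. For arbitrary valid rules on binary features it is $k$ up to an arbitrarily small $\varepsilon$.

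These are worst-case statements about size. The constants in Theorems 3 and 4 are large, and we make no claim about accuracy on inputs outside the rules.

Three questions remain. First, for sigmoid networks our bounds cover interval rules only, and we do not know whether arbitrary valid rules always admit polynomial trees. Second, for valid rules on categorical features the exponent lies between $k$ and $k^2$. Third, in terms of the total number $a+b$ of rules, the exponent in the settings of Theorems 2 and 3 lies between $k$ and $2k$. We have determined it only for a single neuron, where it is 2.

## APPENDIX A
## COVERING THE VERTICES OF A CUBE BY SLABS

We use two published results.

- *Ball's plank theorem [11], for the cube.* If finitely many slabs $\{y:|\langle\alpha_h,y\rangle-p_h|\le\rho_h\}$ with $\alpha_h\ne0$ cover $[-1,1]^d$, then $\sum_h\rho_h/\|\alpha_h\|_1\ge1$.
- *The Littlewood–Offord lemma of Erdős [16].* If $l$ real numbers all exceed $\rho$ in absolute value, their sum with independent uniform signs lies in any given closed interval of length $2\rho$ with probability at most $2^{-l}\binom l{\lfloor l/2\rfloor}\le l^{-1/2}$.

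*Proof of Lemma 4:* Start with $R=\emptyset$, and let $\nu_h(R)=\sum_{i\in O\setminus R}|\alpha_{h,i}|$. Repeat the following step for as long as possible. Choose a slab $h$ that has been charged fewer than $L$ times and a coordinate $i\in O\setminus R$ with

$$|\alpha_{h,i}|>\lambda\,\nu_h(R).$$

Add $i$ to $R$ and charge $h$ once.

At the end $|R|\le kL=K$. Write $\nu_h$ for the final value of $\nu_h(R)$. If $\nu_h\le\delta_h$ for some $h$, the lemma holds. Assume therefore that $\nu_h>\delta_h$ for every $h$.

Call a slab *exhausted* if it was charged $L$ times, and *regular* otherwise. A regular slab satisfies

$$|\alpha_{h,i}|\le\lambda\nu_h\qquad\text{for all }i\in O\setminus R.\tag{10}$$

We first find a face of the cube that avoids all exhausted slabs. Let $h$ be exhausted. Let $i_j$ be the coordinate added at its $j$-th charge, and let $\nu^{(j)}$ be the value of $\nu_h(R)$ just before that charge. Each charge multiplies $\nu_h(R)$ by at most $1-\lambda$, and other steps do not increase it. For $j\le k^2+1$, the choice of $L$ in (7) gives

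$$\nu_h\le(1-\lambda)^{L-j+1}\nu^{(j)}\le\frac\lambda2\,\nu^{(j)}.$$

Hence $|\alpha_{h,i_j}|>2\nu_h>\delta_h+\nu_h$ for these $k^2+1$ coordinates.

Choose $v\in\{-1,1\}^R$ uniformly. Conditioning on its other coordinates and applying the lemma of Erdős, we get

$$\Pr\left[\Big|\sum_{i\in R}\alpha_{h,i}v_i-p_h\Big|\le\delta_h+\nu_h\right]\le(k^2+1)^{-1/2}<\frac1k.$$

So some $v$ avoids this event for all exhausted slabs. The remaining coordinates change $\langle\alpha_h,u\rangle$ by at most $\nu_h$, so no vertex extending $v$ lies in an exhausted slab.

Fix this $v$. Restrict each $\alpha_h$ to $O\setminus R$, and absorb the contribution of $v$ into $p_h$. The regular slabs now cover $\{-1,1\}^{O\setminus R}$.

Next we pass from the vertices to the solid cube. Given $y\in[-1,1]^{O\setminus R}$, let $y'$ be an extreme point of the nonempty polytope

$$\big\{x\in[-1,1]^{O\setminus R}:\ \langle\alpha_h,x\rangle=\langle\alpha_h,y\rangle\text{ for all regular }h\big\}.$$

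There are at most $k$ equations, so at most $k$ coordinates of $y'$ differ from $\pm1$. Round these to a nearest sign, obtaining a vertex $u$. Each moves by at most 1, so (10) gives

$$|\langle\alpha_h,u\rangle-\langle\alpha_h,y\rangle|\le k\lambda\nu_h\qquad\text{for every regular }h.$$

The vertex $u$ lies in a regular slab. Thus the regular slabs, with half-widths enlarged to $\delta_h+k\lambda\nu_h$, cover the solid cube. Their normal vectors have $\ell_1$-norms $\nu_h>0$, and Ball's theorem yields

$$1\le\sum_{h\text{ regular}}\left(\frac{\delta_h}{\nu_h}+k\lambda\right)\le\sum_h\frac{\delta_h}{\nu_h}+\eta.$$

Every ratio $\delta_h/\nu_h$ is below 1, so this is the required inequality. ∎

## APPENDIX B
## COMPUTATIONAL COMPLEXITY OF THE CONSTRUCTION

Fix $k$, $q$ and a rational $\varepsilon$, and suppose that the first-layer weights are rational. The trees of Theorems 1–4 can then be built in polynomial time.

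The set $R$ is produced by the loop in Appendix A, which needs only the weights. The assignment $v$ and the plank theorem occur only in the analysis. There are $O(ab)$ subpairs, at most $kn(q-1)$ candidate tests, and polynomially many tree nodes. Whether a region meets a rule is checked one feature at a time. Selecting a test requires only the sums $\mu_h$, $c_t$ and $d_t$.

The construction takes the validity of the rules as given and never evaluates $G$. This matters because validity is coNP-hard to check already for two halfspaces. Two threshold neurons can express the equation $\sum_iw_iX_i=t$ on $\{0,1\}^n$. The $\mathcal F$-rule that fixes no feature is then valid exactly when this Subset Sum instance has no solution.
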